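\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Adding a Node to a Linear Exact-Repair Code:\\ 3-Designs, Dead Ends, and Long Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
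We ask which linear exact-repair regenerating codes accept one more node, possibly over an extension field, while the old nodes and the parameters stay fixed. Elyasi and Mohajer showed that all $(n,k,k)$ codes with $(\alpha,\beta,F)=(k,k-1,k^2-1)$ do. This is the corner point $m=k-1$ of the optimum tradeoff.

For every corner point $2\le m\le k-1$ we determine all linear $(k+2,k,k)$ codes. Each is given by a $3$-design and a matrix, every $3$-design with blocks of size $m+1$ on $k+2$ points occurs, and over a large field a random matrix works. This decides which $(k+1,k,k)$ codes at these points can be extended. It also lowers the sub-packetization of optimum codes with $n=k+2$ from $\binom km$ to a polynomial in $k$. For $k=2m$, the lower bound $\alpha\ge n/2$ is attained exactly when a Hadamard matrix of order $n$ exists.

Codes that cannot be extended exist for all $2\le m\le k-3$. If $k\ge4m+2$, a random $(k+2,k,k)$ code on the complete design over a large field is such a code with high probability. In contrast, for arbitrary $(k,d,\alpha,\beta,F)$, every linear code with at least $2d\cdot6^{(\alpha F)^2}$ nodes can be extended.
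\end{abstract}

\section{Introduction}
A distributed storage system protects a file of $F$ symbols by spreading it over $n$ nodes, which hold $\alpha$ symbols each. In an $(n,k,d)$ regenerating code \cite{dimakis}, any $k$ nodes determine the file, and a lost node can be rebuilt from $\beta$ symbols sent by each of any $d$ helpers. The repair is \emph{exact} if the rebuilt node is a copy of the lost one. The number $\alpha$ is also called the sub-packetization.

For $d=k$, the tradeoff between $\alpha/F$ and $\beta/F$ under exact repair is now known. It is piecewise linear, with corner points indexed by $m=1,\dots,k$. The outer bound was proved for linear codes in \cite{emt,prakash,duursma}, and recently for all codes in \cite{tian1}. For $d>k$, cascade codes \cite{cascade} and Moulin codes \cite{moulin} are optimum among linear codes \cite{tian2}.

When $n=k+1$, the corner points are achieved by the layered codes of \cite{layered}. These can be built from any $2$-design, so their sub-packetization can be small. With two or more parity nodes, however, layered codes fall short of the interior corner points. Determinant codes \cite{det,det2} reach them for every $n$, at the price of $\alpha=\binom km$. Cascade and Moulin codes have the same $\alpha$ when $d=k$, and we know of no smaller value for $n\ge k+2$.

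Before determinant codes were found, Elyasi and Mohajer \cite{em} reached the corner point $m=k-1$ by appending random nodes one at a time. Their argument gives more than achievability. It shows that \emph{every} linear code with $(\alpha,\beta,F)=(k,k-1,k^2-1)$ accepts another node over a large enough field, however it was built. The later constructions provide particular long codes, and do not say whether a given short code can grow.

In this work we study that question at the other corner points. We classify the linear codes with two parity nodes at all corner points $2\le m\le k-1$. The classification gives an exact criterion for adding the second parity node, and it yields optimum $(k+2,k,k)$ codes with polynomial sub-packetization. For example, $\alpha=10$ suffices at $(n,k,m)=(20,18,9)$, where the determinant code has $\alpha=48620$. We then show that the extension property of \cite{em} fails for $2\le m\le k-3$. For $k\ge4m+2$ it fails even for codes whose design presents no obstruction. Finally, we show that the property holds for all parameters once the code is sufficiently long.

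Section~\ref{sec:result} states the results. Section~\ref{sec:structure} describes the codes with one and two parity nodes, and Section~\ref{sec:append} studies further nodes. The theorems are proved in Section~\ref{sec:proof}.

\section{The Model and Main Results}
\label{sec:result}
All codes in this paper are linear. Let $k\le d<n$ and $1\le\beta\le\alpha\le F$, and write $[n]=\{1,\dots,n\}$. An $(n,k,d)$ code with parameters $(\alpha,\beta,F)$ consists of an $F$-dimensional space $\cF$ and subspaces $\cW_1,\dots,\cW_n$ of dimension at most $\alpha$, with two properties.
\begin{itemize}
\item \emph{Data recovery}: any $k$ of the subspaces span $\cF$.
\item \emph{Node repair}: for every node $x$ and every set $A$ of $d$ other nodes, there are subspaces $\cS_j\subseteq\cW_j$ of dimension at most $\beta$ with $\cW_x\subseteq\sum_{j\in A}\cS_j$.
\end{itemize}
As in \cite{em}, $\cS_j$ may depend on both $x$ and $A$. Two codes are isomorphic if a linear bijection of their file spaces carries each node to the node with the same index.

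\begin{definition}
A code over $\bF_q$ is \emph{extendable} if, after scalars are extended to some finite field $\bL\supseteq\bF_q$, a node can be added to give an $(n+1,k,d)$ code with the same $(\alpha,\beta,F)$. Otherwise it is a \emph{dead end}.
\end{definition}

Passing to $\bL$ only groups $[\bL:\bF_q]$ separately encoded files together, so the old nodes keep their contents.

A code with $d=k$ has \emph{mode} $m$ if it operates at the $m$-th corner point, that is,
\begin{equation}
\alpha=\frac{k\beta}{m},\qquad F=\frac{k(k+1)\beta}{m+1}.
\label{eq:mode}
\end{equation}
Whenever a mode appears, we assume $2\le m\le k-1$ and put
\[
\rho=(k+1)\alpha-F=\frac{(k+1)\alpha}{m+1}.
\]
The \emph{block system} of such a code is the multiset in which each $(m+1)$-set $I\subseteq[n]$ occurs $\sum_{i\in I}\dim\cW_i-\dim\sum_{i\in I}\cW_i$ times.

A $t$-$(v,p,\lambda)$ design is a multiset of $p$-subsets (blocks) of a $v$-set in which every $t$ points lie in exactly $\lambda\ge1$ blocks. Its \emph{residual} at a point consists of the blocks missing that point. For a $3$-$(k+2,m+1,\lambda)$ design, let $\lambda_j$ be the number of blocks through $j$ given points, and put
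\begin{equation}
\beta=\lambda\,\frac{k-m+1}{m-1}.
\label{eq:beta}
\end{equation}
With $\alpha$, $F$ and $\rho$ defined from this $\beta$ as above, double counting gives
\begin{equation}
\lambda_2-\lambda=\beta,\qquad \lambda_1-\lambda_2=\alpha,\qquad \lambda_0-\lambda_1=\rho.
\label{eq:lambda}
\end{equation}

\begin{definition}
Let $\cD$ be a $3$-$(k+2,m+1,\lambda)$ design, and let $G$ be a matrix with $\lambda_2$ rows and one column for each block. We call $G$ \emph{admissible} if, for every two points, the $\lambda_2$ columns of the blocks through both are linearly independent. In that case $\cC(\cD,G)$ is defined as follows. The space $\cF$ is generated by symbols $t_i^D$, for $i\in D\in\cD$, subject to
\begin{align}
\sum\nolimits_{i\in D}t_i^D&=0 &&\text{for each block }D,\label{eq:block}\\
\sum\nolimits_{D\ni i}z_D\,t_i^D&=0 &&\text{for each $i$ and each row $z$ of $G$}.\label{eq:node}
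\end{align}
The node $\cW_i$ is the span of the $t_i^D$ with $D\ni i$.
\end{definition}

Our first result describes all codes with two parity nodes.

\begin{thm}
\label{thm:two}
Let $2\le m\le k-1$.
\begin{enumerate}[(i)]
\item Up to isomorphism, the $(k+2,k,k)$ codes of mode $m$ over $\bF_q$ are exactly the $\cC(\cD,G)$, where $\cD$ is a $3$-$(k+2,m+1,\lambda)$ design and $G$ is admissible over $\bF_q$. Their parameters are given by \eqref{eq:mode} and \eqref{eq:beta}.
\item For every such design, a uniformly random $G$ is admissible with probability at least $1-\binom{k+2}2/(q-1)$. An admissible $G$ exists whenever $q\ge\min\{\binom{m+1}2,|\cD|\}$.
\item A $(k+1,k,k)$ code of mode $m$ is extendable if and only if its block system is a residual of a $3$-design on $k+2$ points.
\end{enumerate}
\end{thm}

\begin{cor}
\label{cor:small}
Consider $(k+2,k,k)$ codes of mode $m$, with $2\le m\le k-1$, over any field of size $q\ge\binom{m+1}2$.
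\begin{enumerate}[(i)]
\item There is one with $\alpha\le k^C$, where $C$ is an absolute constant.
\item If $k+1$ is a prime power, there is one with $\alpha=k(m+1)(k-m+1)$.
\item Every such code has $\alpha\ge m+1$. For $k=2m$, equality is possible if and only if there is a Hadamard matrix of order $k+2$.
\end{enumerate}
\end{cor}

Table~\ref{tab} compares the codes of part (iii) with determinant codes.

\begin{table}[t]
\centering
\caption{Parameters $(\alpha,\beta,F)$ at the same corner point}
\label{tab}
\begin{tabular}{c|c|c}
$(n,k,m)$ & Determinant code & This work\\ \hline
$(8,6,3)$ & $(20,10,105)$ & $(4,2,21)$\\
$(12,10,5)$ & $(252,126,2310)$ & $(6,3,55)$\\
$(20,18,9)$ & $(48620,24310,831402)$ & $(10,5,171)$
\end{tabular}
\end{table}

The next theorem shows that dead ends occur with the very parameters of determinant codes, for which codes of every length exist.

\begin{thm}
\label{thm:dead}
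Let $m\ge2$ and $\beta=\binom{k-1}{m-1}$.
\begin{enumerate}[(i)]
\item If $k\ge m+3$, then in every characteristic there is a dead end of mode $m$ with this $\beta$ and with fewer than $k+m$ nodes.
\item Let $k\ge4m+2$, let $\cD$ be the complete design, which contains each $(m+1)$-subset of $[k+2]$ once, and let $G$ be uniformly random over $\bF_q$. With probability at least $1-c/q$, the matrix $G$ is admissible and $\cC(\cD,G)$ is a dead end. Here $c$ depends only on $k$ and $m$.
\end{enumerate}
\end{thm}

The obstruction in (i) lies in the block system. The one in (ii) does not: the proof of (i) shows that any $k+2$ nodes of a long determinant code also carry the complete design. Thus a random choice, which succeeds at every step in \cite{em}, here produces a valid second parity node and rules out a third.

The last theorem applies to all parameters, on or off the optimum tradeoff.

\begin{thm}
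\label{thm:long}
Every $(n,k,d)$ code over a finite field with parameters $(\alpha,\beta,F)$ and $n\ge2d\cdot6^{(\alpha F)^2}$ is extendable. Hence it can be extended to any number of nodes.
\end{thm}

\begin{remark}
We do not decide whether dead ends exist at modes $1$ and $k-2$, and we have no complete criterion for lengths between $k+2$ and the bound of Theorem~\ref{thm:long}. Theorem~\ref{thm:dead}(ii) concerns new nodes that are linear over an extension field. It does not address other ways of coding across several files.
\end{remark}

\section{Code Structure and Admissible Matrices}
\label{sec:structure}
In this section the field $\bK$ is arbitrary.

\subsection{Local Relations}
Consider an $(n,k,k)$ code of mode $m$. For $X\subseteq[n]$, let $\cR_X$ be the space of tuples in $\bigoplus_{i\in X}\cW_i$ whose entries sum to zero in $\cF$. The multiplicity of an $(m+1)$-set $I$ in the block system $\cD$ is $\dim\cR_I$. Choose a basis of each such $\cR_I$ and index it by the copies of $I$. Every block $D$ then carries a relation
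\[
r^D=(t_i^D)_{i\in D},\qquad t_i^D\in\cW_i,\qquad \sum\nolimits_{i\in D}t_i^D=0 .
\]

\begin{prop}
\label{prop:local}
Every node has dimension $\alpha$, and the following hold for every set $B$ of $k+1$ nodes.
\begin{enumerate}[(i)]
\item The blocks inside $B$ form a $2$-$(k+1,m+1,\beta)$ design. It has $\rho$ blocks, and $\alpha$ of them pass through each point.
\item The $r^D$ with $D\subseteq B$ form a basis of $\cR_B$.
\item For $i\in B$, the $t_i^D$ with $i\in D\subseteq B$ form a basis of $\cW_i$.
\end{enumerate}
\end{prop}

The proof is in the Appendix. It follows the rank argument of \cite{prakash} (see also \cite{duursma}) through the case of equality. By (ii) and (iii), a code with $k+1$ nodes is generated by the $t_i^D$ subject only to \eqref{eq:block}. It is therefore the layered code of \cite{layered} on its block system, and that system determines it up to isomorphism.

In a longer code the $r^D$ are dependent. We study the space of their dependencies,
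\[
\cZ=\Big\{z\in\bK^{\cD}:\ \sum\nolimits_{D\ni i}z_D\,t_i^D=0\ \text{ for all }i\Big\}.
\]
It is the kernel of the map $z\mapsto\sum_Dz_Dr^D$ into $\cR_{[n]}$, which has dimension $n\alpha-F$. Hence
\begin{equation}
\dim\cZ\ge|\cD|-\rho-(n-k-1)\alpha .
\label{eq:dimZ}
\end{equation}
For $z\in\cZ$ and $|B|=k+1$, parts (ii) and (iii) give two rules.
\begin{itemize}
\item[(R1)] If $z_D=0$ for all $D\not\subseteq B$, then $z=0$.
\item[(R2)] If $i\in B$, and $z_D=0$ for all $D\ni i$ with $D\not\subseteq B$, then $z_D=0$ for all $D\ni i$.
\end{itemize}

\subsection{Two Parity Nodes}
Write $\cD_i$ for the blocks through $i$, and $\cD_{ij}$ for those through both $i$ and $j$.

\begin{prop}
\label{prop:two}
\begin{enumerate}[(i)]
\item If $G$ is admissible for the $3$-design $\cD$, then $\cC(\cD,G)$ is a $(k+2,k,k)$ code of mode $m$ with $\beta$ as in \eqref{eq:beta}. Its block system is $\cD$. The relations \eqref{eq:block} can be taken as the $r^D$, and then $\cZ$ is the row space of $G$.
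\item For any $(k+2,k,k)$ code of mode $m$, the block system $\cD$ is a $3$-design satisfying \eqref{eq:beta}, a generator matrix $G$ of $\cZ$ is admissible, and the code is isomorphic to $\cC(\cD,G)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $\cZ_G$ be the row space of $G$. Admissibility says that restriction $\cZ_G\to\bK^{\cD_{ij}}$ is bijective for all $i\ne j$. Put
\[
\cU_i=\bK^{\cD_i}\big/\big(\cZ_G|_{\cD_i}\big).
\]
For each $y\ne i$, the unit vectors of the blocks in $\cD_i\setminus\cD_{iy}$ then give a basis of $\cU_i$. So $\dim\cU_i=\lambda_1-\lambda_2=\alpha$.

\textbf{File size:} The space $\cF$ is the cokernel of
\[
\Phi:\bK^{\cD}\to\bigoplus\nolimits_i\cU_i,\qquad z\mapsto(z|_{\cD_i})_i,
\]
and $\cW_i$ is the image of $\cU_i$. Clearly $\cZ_G\subseteq\ker\Phi$. Conversely, if $\Phi z=0$, then for each $i$ some $z^{(i)}\in\cZ_G$ agrees with $z$ on $\cD_i$. The vectors $z^{(i)}$ and $z^{(j)}$ agree on $\cD_{ij}$, so they are equal, and hence $z\in\cZ_G$. Thus $\ker\Phi=\cZ_G$, and \eqref{eq:lambda} gives
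\[
\dim\cF=(k+2)\alpha-(\lambda_0-\lambda_2)=(k+1)\alpha-\rho=F .
\]

\textbf{Node repair:} Let $x$ be the failed node, and let $y$ be the one surviving node that does not help. The space $\cW_x$ is spanned by the $t_x^D$ with $y\notin D$, and $t_x^D=-\sum_{j\in D\setminus\{x\}}t_j^D$. So helper $j$ need only send the $t_j^D$ with $x,j\in D$ and $y\notin D$. There are $\lambda_2-\lambda=\beta$ of them.

\textbf{Data recovery:} Any $k$ nodes can repair each of the other two, so they span $\cF$.

We thus have a code of mode $m$, and Proposition~\ref{prop:local} shows that $\cU_i\to\cW_i$ is bijective. Fix $y$. No nonzero element of $\ker\Phi$ vanishes on $\cD_y$, so the relations \eqref{eq:block} with $y\notin D$ are independent. Hence each $(m+1)$-set missing $y$ occurs in the block system at least as often as in $\cD$. Both multisets have exactly $\rho$ blocks missing $y$, so these multiplicities agree. As $y$ is arbitrary, the block system is $\cD$, and $\cZ=\ker\Phi=\cZ_G$.

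(ii) By Proposition~\ref{prop:local}(i), the number of blocks through three points $i,j,y$ is $|\cD_{ij}|-\beta$. It is therefore unchanged when one of the three points is replaced. So $\cD$ is a $3$-design with $\lambda_2-\lambda=\beta$, which is \eqref{eq:beta}.

By \eqref{eq:lambda} and \eqref{eq:dimZ}, $\dim\cZ\ge\lambda_2$. Suppose $z\in\cZ$ vanishes on $\cD_{ij}$. Rule (R2) with $B=[k+2]\setminus\{j\}$ shows that it vanishes on $\cD_i$, and (R1) then gives $z=0$. So $\cZ\to\bK^{\cD_{ij}}$ is bijective and $G$ is admissible.

The vectors $t_i^D$ of the given code satisfy \eqref{eq:block} and \eqref{eq:node}. Hence the file space of $\cC(\cD,G)$ maps onto the given one, with each node mapping onto the corresponding node. Both file spaces have dimension $F$, so this is an isomorphism.
\end{proof}

\section{Appending Further Nodes}
\label{sec:append}

\subsection{A Third Parity Node}
With two parity nodes, $\cZ$ is subject only to non-vanishing conditions. We now show that a third parity node limits the number of free coefficients in it. Let $\beta=\binom{k-1}{m-1}$, so that $\alpha=\binom km$, and put
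\[
a=\binom k{m-1},\qquad b=\binom k{m-2},\qquad e=\binom k{m+1}.
\]

\begin{prop}
\label{prop:three}
Let $G$ be admissible for the complete design $\cD_0$ on $[k+2]$, over any field $\bL$. Suppose that $\cC(\cD_0,G)$ accepts a further node $\star$ over $\bL$. Then the row space of $G$ has a basis with entries in a subfield of $\bL$ generated by at most $2\alpha(2a+b)+e$ elements.
\end{prop}

\begin{proof}
Let $\cD$ and $\cZ$ belong to the code with $k+3$ nodes, where the old blocks keep the relations \eqref{eq:block}. Let $\cZ_x$ consist of the $z\in\cZ$ that vanish on all blocks through $x$. This is the dependency space of the code with node $x$ removed. In particular, $\cZ_\star$ is the row space of $G$. Proposition~\ref{prop:two}(ii) gives the following for any distinct nodes $x,i,j$.
\begin{itemize}
\item[(A)] Exactly $a$ blocks contain $i$ and $j$ and miss $x$. Any values on these blocks are taken by a unique element of $\cZ_x$.
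\end{itemize}
Summing the count in (A) over $x$ gives $(k-m+2)|\cD_{ij}|=(k+1)a$, that is, $|\cD_{ij}|=a+b$. So any three nodes lie in exactly $b$ blocks.

Let $T$ be a set of three nodes. Applying (R2) to each $i\in T$, with $B$ the complement of $T\setminus\{i\}$, and then (R1), we obtain:
\begin{itemize}
\item[(B)] If $z\in\cZ$ vanishes on all blocks with $|D\cap T|\ge2$, then $z=0$.
\end{itemize}

\textbf{Coordinates:} Take $T=\{1,2,\star\}$, and call $D$ \emph{heavy} if $|D\cap T|\ge2$. There are $3a+b$ heavy blocks. The others are the $\rho$ blocks missing both $1$ and $2$, the $\alpha$ blocks with $D\cap T=\{1\}$, and the $\alpha$ blocks with $D\cap T=\{2\}$. So \eqref{eq:dimZ} gives $\dim\cZ\ge3a+b$. By (B), the entries at the heavy blocks are coordinates on $\cZ$. We regard each $z_D$ as a linear form in these coordinates.

\textbf{Blocks meeting $\{1,2\}$:} Let $D\cap T=\{1\}$. By (R2), $z_D$ vanishes whenever the $2a+b$ coordinates of the heavy blocks through $1$ do, so it involves only those coordinates. The same holds with $2$ in place of $1$. Let $\bL_0$ be the field generated by the resulting $2\alpha(2a+b)$ coefficients. Every form $z_D$ with $D\cap\{1,2\}\ne\varnothing$ is defined over $\bL_0$.

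For $x\notin\{1,2\}$, rule (R2) shows that $\cZ_x$ is the common kernel of the forms $z_D$ with $x\in D$ and $D\cap\{1,2\}\ne\varnothing$. Hence $\cZ_x$ is defined over $\bL_0$ as well.

\textbf{The other old blocks:} These are the $e$ blocks $D\subseteq\{3,\dots,k+2\}$. We claim that for each of them
\begin{equation}
\ker z_D=\sum\nolimits_{x\in D}\cZ_x .
\label{eq:ker}
\end{equation}
The right side is contained in the left by definition. Now let $z\in\cZ$ have $z_D=0$, and fix distinct $i,j,l\in D$. Since $D$ has multiplicity one, every other block $D'\in\cD_{ij}$ misses some $x\in D$. By (A), some element of $\cZ_x$ restricts on $\cD_{ij}$ to the unit vector at $D'$. Subtracting multiples of these elements, we may assume that $z$ vanishes on $\cD_{ij}$.

Next use (A) to subtract an element of $\cZ_i$ that clears the blocks through $j,l$ missing $i$, and an element of $\cZ_j$ that clears the blocks through $i,l$ missing $j$. Neither step disturbs an entry already cleared. What remains is zero, by (B) for $\{i,j,l\}$. This proves \eqref{eq:ker}.

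Thus $\ker z_D$ is defined over $\bL_0$, so $z_D$ is a scalar multiple of a form over $\bL_0$. Adjoin these $e$ scalars to $\bL_0$. The subspace $\cZ_\star$ and the forms $z_D$ of all old blocks are defined over the resulting field, which proves the proposition.
\end{proof}

\subsection{Long Codes}
Each requirement on a new node involves at most $d$ old nodes, and a copy of any other old node satisfies it. In a long code, a small set of requirements can therefore always be met. We pass from small sets to all requirements by a degree argument. It is a quantitative instance of the known fact that algebraically closed fields lack the finite cover property of Keisler \cite{keisler}. A geometric result of the same kind is O'Grady's bound on finite complete families of pairwise incident planes \cite{ogrady}.

We work over the algebraic closure of $\bF_q$. The degree of a closed subset of affine space is the sum of the degrees of its irreducible components. We use two facts from \cite{heintz}: $\deg(V\cap V')\le\deg V\cdot\deg V'$, and the closure of a linear projection of $V$ has degree at most $\deg V$.

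Put $M=\alpha F$. Represent node $i$ by an $F\times\alpha$ matrix $X_i$ whose columns span it, viewed as a point of $\mathbb A^M$. A matrix $Y$ is a valid new node if and only if it passes all of the following tests.
\begin{itemize}
\item A \emph{recovery test} asks that $Y$ and $k-1$ given old nodes span $\cF$. The matrices passing it form an open set.
\item A \emph{repair test} lists $Y$ and $d$ given old nodes in some order as $Y_0,\dots,Y_d$. It asks for $\alpha\times\beta$ matrices $S_j$ and $\beta\times\alpha$ matrices $Q_j$ with $Y_0=\sum_{j=1}^dY_jS_jQ_j$. The matrices passing it form the projection of a set defined by $M$ equations of degree at most $3$.
\end{itemize}

\begin{prop}
\label{prop:long}
Let $\Delta=2\cdot3^M$. If $n\ge2d\Delta^M$, then some $Y$ passes all tests.
\end{prop}

\begin{proof}
Call an irreducible closed set $V\subseteq\mathbb A^M$ \emph{rich} if $X_i\in V$ for at least $2d\,\Delta^{\dim V}\deg V$ indices $i$. The whole space is rich. Let $V$ be a rich set of least dimension.

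Fix a test, and let $U$ be the set of points of $V$ that pass it. Every $X_i$ whose index is not involved in the test passes it, because the old nodes form a code. So $X_i\in U$ for at least $d\,\Delta^{\dim V}\deg V$ indices. We claim that $U$ is dense in $V$.

For a recovery test, this holds because $U$ is open and nonempty. For a repair test, the closure of $U$ has degree at most $3^M\deg V$. One of its components $V'$ therefore contains $X_i$ for at least
\[
3^{-M}d\,\Delta^{\dim V}\deg V'=2d\,\Delta^{\dim V-1}\deg V'
\]
indices. If $U$ were not dense, $V'$ would be a rich set of smaller dimension, which is impossible.

A dense constructible subset of $V$ contains a nonempty open subset. There are finitely many tests and $V$ is irreducible, so these open subsets have a common point.
\end{proof}

\section{Proof of the Main Results}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
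Part (i) is Proposition~\ref{prop:two}.

For (ii), a random square matrix over $\bF_q$ is singular with probability at most $\sum_{j\ge1}q^{-j}=1/(q-1)$. A union bound over the pairs of points gives the first claim. If $q\ge|\cD|$, a Vandermonde matrix with distinct evaluation points is admissible. If $q\ge\binom{m+1}2$, choose the columns one at a time, keeping those in each $\cD_{ij}$ independent. The column of a block must avoid one proper subspace for each of its $\binom{m+1}2$ pairs. These subspaces cover at most $1+q(q^{\lambda_2-1}-1)<q^{\lambda_2}$ vectors, so a choice exists.

For (iii), note that extending scalars does not change the block system. If the code is extendable, its block system is a residual of that of the longer code, which is a $3$-design by Proposition~\ref{prop:two}(ii). Conversely, let the block system be a residual of a $3$-design $\cD$. Pass to an extension field over which an admissible $G$ exists. The corresponding $k+1$ nodes of $\cC(\cD,G)$ have the same block system as the given code, so the two are isomorphic by Proposition~\ref{prop:local}. The isomorphism carries the remaining node of $\cC(\cD,G)$ to the required new node.
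\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
By Theorem~\ref{thm:two}, each statement reduces to one about designs.

(i) Kuperberg, Lovett and Peled \cite[Theorem~1.3]{klp} proved that for all $t\le p\le v$ there is a $t$-$(v,p,\lambda)$ design with at most $(c_0v/t)^{c_0t}$ blocks, where $c_0$ is an absolute constant. Take $t=3$, and use $\alpha\le|\cD|$.

(ii) The group $\mathrm{PGL}_2(\bF_{k+1})$ is sharply $3$-transitive on $k+2$ points. The images of one $(m+1)$-set, counted with multiplicity, form a $3$-design with $\lambda=(m+1)m(m-1)$. Now apply \eqref{eq:beta} and \eqref{eq:mode}.

(iii) A residual is a $2$-design with $\rho$ blocks of size $m+1<k+1$. Fisher's inequality gives $\rho\ge k+1$, that is, $\alpha\ge m+1$. For $k=2m$, equality means $\lambda=(m-1)/2$. It is classical that a $3$-$(2m+2,m+1,(m-1)/2)$ design exists if and only if a Hadamard matrix of order $2m+2$ does \cite{vlw}.
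\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dead}]
(i) First consider a code of mode $m$ with $k+m$ nodes. For nodes $i\ne j$ and a set $Y$ avoiding them, let $\mu(Y)$ count the blocks through $i,j$ that are disjoint from $Y$. If $|Y|=m-1$, then $\mu(Y)=\beta$ by Proposition~\ref{prop:local}(i). For smaller $Y$,
\[
\sum\nolimits_{y\notin Y\cup\{i,j\}}\mu(Y\cup\{y\})=(k-1-|Y|)\,\mu(Y).
\]
So for $|Y|\le m-1$, the number $\mu(Y)$ depends only on $|Y|$. By inclusion--exclusion, all $(m+1)$-sets have the same multiplicity in the block system.

Since $k+1\ge m+4$, we can choose in $[k+1]$ three pairs $\{u_s,v_s\}$ and an $(m-2)$-set $J$, all disjoint. Consider the eight sets formed by $J$ and one point from each pair. Starting from the complete design on $[k+1]$, delete the four that have an even number of $v$'s, and double the other four. Any two points avoid one of the three pairs, and exchanging $u_s$ with $v_s$ in that pair matches the deleted blocks through them with the doubled ones. So the result is a $2$-$(k+1,m+1,\beta)$ design with unequal multiplicities.

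Over any finite field, the symbols $t_i^D$ subject only to \eqref{eq:block} give a code of mode $m$ with this block system \cite{layered}. Extend it for as long as possible. By the first paragraph it cannot reach $k+m$ nodes, so the process stops at a dead end.

(ii) We first check that
\begin{equation}
2\alpha(2a+b)+e<a(2\alpha+e),
\label{eq:count}
\end{equation}
which is equivalent to $2\alpha(a+b)<(a-1)e$. Since $k\ge4m+2$ and $m\ge2$,
\[
\frac e\alpha=\frac{k-m}{m+1}\ge\frac83,\qquad \frac ba=\frac{m-1}{k-m+2}\le\frac{m-1}{3m+4}.
\]
Also $a\ge k\ge3m+4$, so $a-3b\ge7a/(3m+4)\ge7$. Hence $3(a+b)<4(a-1)$, and \eqref{eq:count} follows.

The code depends only on the row space of $G$. When the columns in $\cD_{12}$ are independent, this space has a unique generator matrix $[\,I\mid X\,]$ with the identity in those columns. Here $X$ has size $a\times(2\alpha+e)$, and conditionally on this event it is uniformly distributed.

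Let $P(X)$ be the statement that $[\,I\mid X\,]$ is admissible and its code accepts a further node. This is a first-order statement about the entries of $X$. By quantifier elimination, it is equivalent, in all algebraically closed fields, to a Boolean combination of equations $f_1(X)=0,\dots,f_s(X)=0$. The $f_j$ have integer coefficients and depend only on $k$ and $m$.

Let $p$ be the characteristic of $\bF_q$. By Proposition~\ref{prop:three} and \eqref{eq:count}, $P$ fails for a matrix whose entries are algebraically independent over $\bF_p$. At such a matrix, $f_j$ vanishes exactly when it is the zero polynomial modulo $p$. So $P$ also fails, over the algebraic closure of $\bF_q$, at every $X$ where none of the remaining $f_j$ vanishes. By the Schwartz--Zippel lemma, a uniform $X$ over $\bF_q$ has this property with probability at least $1-\sum_j\deg f_j/q$. Combining this with Theorem~\ref{thm:two}(ii) completes the proof.
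\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We have $\Delta^M\le6^{M^2}$, so Proposition~\ref{prop:long} gives a valid new node over the algebraic closure of $\bF_q$. This node and the matrices $S_j,Q_j$ of all repair tests have finitely many entries, which lie in one finite extension of $\bF_q$. The longer code again satisfies the hypothesis, so the step can be repeated.
\end{proof}

\appendices
\section{Proof of Proposition~\ref{prop:local}}
Let $N=k+1$, and label the nodes of $B$ by $1,\dots,N$. Choose surjections $\cU_i=\bK^\alpha\to\cW_i$, and let $\cR$ be the kernel of $\bigoplus_i\cU_i\to\cF$. Then $\dim\cR=\rho$, and \eqref{eq:mode} gives
\begin{equation}
N\alpha=(m+1)\rho,\qquad \binom N2\beta=\binom{m+1}2\rho .
\label{eq:tight}
\end{equation}

The repair of node $x$ gives a linear map $\sigma_x:\cU_x\to\cR$ whose $x$-th component is the identity, and whose other components have rank at most $\beta$. Define $P_x:\cR\to\cR$ by $P_x(r)=\sigma_x(r_x)$. This is an idempotent of rank $\alpha$ with kernel $\{r:r_x=0\}$, and $\rank P_xP_y\le\beta$ for $x\ne y$.

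\begin{prop}
\label{prop:commute}
Let $P_1,\dots,P_N$ be idempotents of rank $\alpha$ on a space of dimension $\rho$, with $\rank P_xP_y\le\beta$ for $x\ne y$. If \eqref{eq:tight} holds, then they commute.
\end{prop}

\begin{proof}
As in \cite{prakash}, define
\[
\cV_x^0=\im P_x,\qquad \cV_x^{h+1}=\cV_x^h\cap\sum\nolimits_{y<x}\cV_y^h .
\]
By induction, $\cV_x^h=0$ for $h\ge x$. Put $v_h=\sum_x\dim\cV_x^h$. Then $v_0=(m+1)\rho$ and $v_h-v_{h+1}=\dim\sum_x\cV_x^h\le\rho$, so
\begin{equation}
\sum_{h\ge1}v_h\ge\binom{m+1}2\rho=\binom N2\beta .
\label{eq:lower}
\end{equation}

On the other hand, $P_x$ fixes $\cV_x^{h+1}$ pointwise, so $\cV_x^{h+1}\subseteq\sum_{y<x}P_x\cV_y^h$. In this sum, the term $P_x\cV_y^h$ shares the subspace $P_x\cV_y^{h+1}$ with the sum of the earlier terms. Therefore
\[
\dim\cV_x^{h+1}\le\sum_{y<x}\big(\dim P_x\cV_y^h-\dim P_x\cV_y^{h+1}\big).
\]
Summing over $h\ge0$ gives
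\begin{equation}
\sum_{h\ge1}\dim\cV_x^h\le\sum_{y<x}\rank P_xP_y\le(x-1)\beta .
\label{eq:upper}
\end{equation}
By \eqref{eq:lower}, equality holds in \eqref{eq:upper} for every $x$.

For $x=2$, this says that $\im P_1\cap\im P_2$ has dimension $\beta$. This space lies in $\im P_2P_1$, whose dimension is at most $\beta$, so the two are equal. Hence $P_1P_2P_1=P_2P_1$. The transposed maps satisfy the same hypotheses, which gives $P_1P_2P_1=P_1P_2$. So $P_1$ and $P_2$ commute, and the labeling was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By Proposition~\ref{prop:commute}, $\cR=\bigoplus_{I\subseteq B}\cE_I$, where $P_x$ acts on $\cE_I$ as the identity if $x\in I$ and as zero otherwise. Put $\ell_I=\dim\cE_I$. By \eqref{eq:tight},
\begin{gather*}
\sum_I\ell_I=\rho,\qquad \sum_I|I|\,\ell_I=(m+1)\rho,\\
\sum_I\binom{|I|}2\ell_I=\sum_{x<y}\rank P_xP_y\le\binom{m+1}2\rho .
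\end{gather*}
These imply $\sum_I(|I|-m-1)^2\ell_I\le0$. So $\ell_I=0$ unless $|I|=m+1$. The last displayed inequality is then an equality, so $\sum_{I\ni x,y}\ell_I=\beta$ for all $x\ne y$.

The elements of $\cR$ supported on a set $X$ form the space $\bigoplus_{I\subseteq X}\cE_I$. Taking $|X|=1$ shows that $\cU_i\to\cW_i$ is injective, so $\dim\cW_i=\alpha$ and $\cR=\cR_B$. Taking $|X|=m+1$ shows that $\cE_X=\cR_X$. This proves (i) and (ii). Finally, $r\mapsto r_i$ maps $\im P_i=\bigoplus_{I\ni i}\cE_I$ bijectively onto $\cW_i$, which proves (iii).
\end{proof}

\begin{thebibliography}{99}
\bibitem{dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{emt} M.~Elyasi, S.~Mohajer, and R.~Tandon, ``Linear exact repair rate region of $(k+1,k,k)$ distributed storage systems: A new approach,'' in \emph{Proc. IEEE ISIT}, 2015.
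\bibitem{prakash} N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{duursma} I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{tian1} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{cascade} M.~Elyasi and S.~Mohajer, ``Cascade codes for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{moulin} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~5, 2021.
\bibitem{tian2} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.
\bibitem{layered} C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar, ``Layered, exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1408.0377.
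\bibitem{det} M.~Elyasi and S.~Mohajer, ``Determinant coding: A novel framework for exact-repair regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{det2} M.~Elyasi and S.~Mohajer, ``Determinant codes with helper-independent repair for single and multiple failures,'' arXiv:1812.01142.
\bibitem{em} M.~Elyasi and S.~Mohajer, ``A probabilistic approach towards exact-repair regeneration codes,'' arXiv:1510.02032.
\bibitem{keisler} H.~J. Keisler, ``Ultraproducts which are not saturated,'' \emph{J. Symbolic Logic}, vol.~32, 1967.
\bibitem{ogrady} K.~G. O'Grady, ``Pairwise incident planes and hyperk\"ahler four-folds,'' in \emph{A Celebration of Algebraic Geometry}, Clay Math. Proc., vol.~18, 2013.
\bibitem{heintz} J.~Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, 1983.
\bibitem{klp} G.~Kuperberg, S.~Lovett, and R.~Peled, ``Probabilistic existence of regular combinatorial structures,'' \emph{Geom. Funct. Anal.}, vol.~27, 2017; arXiv:1302.4295.
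\bibitem{vlw} J.~H. van Lint and R.~M. Wilson, \emph{A Course in Combinatorics}, 2nd ed. Cambridge Univ. Press, 2001, ch.~18--19.
\end{thebibliography}

\end{document}
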